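\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\xx}{\mathbb{X}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\Eq}{\bm{\Pi}^{\rm eq}}
\newcommand{\BR}{{\rm BR}}
\newcommand{\hBR}{\widehat{\rm BR}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

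\title{Unsynchronized Decentralized Q-Learning:\\ A Short Proof by Fixed Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When learning agents revise their policies on separate clocks, each of them collects data from an environment that the others keep changing. Yongacoglu, Arslan and Y\"uksel proved that decentralized Q-learning with constant step sizes tolerates this: in a weakly acyclic stochastic game, play is at equilibrium with high probability at every sufficiently late time. We give a short, self-contained proof of their theorem. It consists of one pathwise estimate for the Q-factors and one union bound over a time window of fixed length. It needs no combinatorial analysis of the revision schedules, no auxiliary process with frozen policies, and no outside convergence theorem for Q-learning. It also yields an explicit bound that is valid at all times.
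\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, every change in one agent's policy alters the problem that the other agents are trying to solve. A standard remedy is to have all agents hold their policies fixed over long common intervals and revise only at the ends of these intervals. Each agent then faces a Markov decision problem between revisions. The decentralized Q-learning algorithm of Arslan and Y\"uksel \cite{AY} works in this way, and so it requires a shared schedule.

Yongacoglu, Arslan and Y\"uksel \cite{YAY} removed this requirement. They showed that, with small constant step sizes, it is enough for the agents' intervals to be long and of comparable lengths. Their proof first organizes the revision times of all agents into clusters separated by long gaps. It then follows the policies from one cluster to the next, with the help of hypothetical Q-factors computed along trajectories on which the policies are frozen.

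This paper proves the same theorem without either construction. Learning is disturbed only by actual changes of policy, and inertia can suppress these however the revision times are interleaved, so gaps in the schedule are not needed. Moreover, whenever the joint policy happens to have been constant for a while, the learning error is bounded by a random variable whose \emph{unconditional} mean is small. We can therefore work with the true process throughout.

\medskip
\noindent\textbf{Contributions:} We prove the main theorem of \cite{YAY}, under the same assumptions, from two short lemmas. The only outside tools are the Bellman equation and the inequalities of Markov and Doob. In particular, the Q-learning estimate that \cite{YAY} imports from \cite{BS} is replaced by a direct argument. As a by-product we obtain the finite-time bound \eqref{eq:main} and an explicit sufficient length for the intervals. The algorithm and the convergence theorem are those of \cite{YAY}; the origins of the techniques are given in Section~\ref{sec:related}.

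\medskip
\noindent\textbf{Notation:} The norm $\|\cdot\|$ is the maximum norm, and ${\rm Unif}(B)$ is the uniform law on $B$. Time intervals consist of integers. The index $-i$ stands for the players other than $i$.

\subsection{Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algorithm} states the algorithm and the theorem. The proof is previewed in Section~\ref{sec:overview} and given in full in Section~\ref{sec:proof}. Section~\ref{sec:examples}, which the proof does not use, contains two examples about the formulation of the theorem. Section~\ref{sec:conclusions} concludes.

\section{Model}\label{sec:model}

A stochastic game has players $1,\dots,N$, a finite state set $\xx$, and finite action sets $\Act^i$ with product $\bA$. The initial state $x_0$ has an arbitrary law. At stage $t\ge0$ the players choose a joint action $\ba_t=(a^i_t)_i$, player $i$ pays $c^i(x_t,\ba_t)$, and the next state is drawn from $P(\cdot\,|\,x_t,\ba_t)$. Player $i$ wishes to minimize $\E\sum_{t}(\gamma^i)^tc^i(x_t,\ba_t)$, where $\gamma^i\in[0,1)$. A player sees only the states, its own actions and its own costs.

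A \emph{stationary policy} for player $i$ assigns to each state a law on $\Act^i$. We write $\Pi^i$ for the finite set of deterministic stationary policies $\pi^i:\xx\to\Act^i$, and $\bPi=\prod_i\Pi^i$. Given stationary policies $\bpi^{-i}$, let $\BR^i(\bpi^{-i})$ be the set of $\pi^i\in\Pi^i$ that are optimal against $\bpi^{-i}$, among all policies and from every initial state. The set of deterministic stationary equilibria is
\[
\Eq:=\{\bpi\in\bPi:\ \pi^i\in\BR^i(\bpi^{-i})\text{ for all }i\}.
\]

\subsection{Weakly Acyclic Stochastic Games}

\begin{definition}[\cite{AY}]\label{def:wa}
A \emph{strict best-response path} is a sequence $\bpi_0,\dots,\bpi_\ell$ in $\bPi$ such that each $\bpi_k$, $k\geq 1$, differs from $\bpi_{k-1}$ only in the component of one player $i=i_k$, and
\[
\pi^i_{k-1}\notin\BR^i(\bpi_{k-1}^{-i}),\qquad \pi^i_k\in\BR^i(\bpi_{k-1}^{-i}).
\]
The game is \emph{weakly acyclic} if every $\bpi_0\in\bPi$ is the start of such a path, of length $\ell\ge0$, that ends in $\Eq$.
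\end{definition}

\subsection{Q-Functions in Stochastic Games}

Against stationary policies $\bpi^{-i}$, player $i$ solves a finite discounted Markov decision problem. We use the following textbook facts \cite[Chapter~6]{Put}. The Bellman equation
\begin{equation}\label{eq:bellman}
Q(x,a^i)=\E\Big[c^i(x,a^i,\ba^{-i})+\gamma^i\min_{a}Q(x',a)\Big],
\end{equation}
in which $\ba^{-i}\sim\bpi^{-i}(\cdot\,|\,x)$ and $x'\sim P(\cdot\,|\,x,a^i,\ba^{-i})$, has a unique solution $Q^{*i}_{\bpi^{-i}}$. Its norm is at most $\|c^i\|/(1-\gamma^i)$. If we define the $\delta$-greedy policies of a function $Q:\xx\times\Act^i\to\rr$ by
\[
\hBR^i_\delta(Q):=\Big\{\pi^i\in\Pi^i:\ Q(x,\pi^i(x))-\min_aQ(x,a)\le\delta\text{ for all }x\in\xx\Big\},
\]
then $\BR^i(\bpi^{-i})=\hBR^i_0(Q^{*i}_{\bpi^{-i}})$.

\section{Related Work}\label{sec:related}

\subsection{Single-Agent Q-Learning}
Our Lemma~\ref{lem:learning} is assembled from classical devices. Subtracting a noise process from the iterates, so that what remains contracts, is the method of Tsitsiklis \cite{Tsi}. Measuring the noise by its largest partial sum over a window is familiar from Kushner and Clark \cite{KC}. Gaining one contraction factor each time all state-action pairs have been visited is a covering-time argument, as in Even-Dar and Mansour \cite{EM}. Error bounds for constant step sizes were proved by Beck and Srikant \cite{BS}, and Peng \cite{Peng} gives recent bounds that are far sharper than ours. These bounds concern a fixed decision problem. Our estimate is arranged to apply directly to a process in which the decision problem changes at random times.

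\subsection{Regret Testers}
Alternating long periods of observation with occasional revisions is the regret testing scheme of Foster and Young \cite{FY}. Its analysis weighs the chance of reaching equilibrium against the chance of leaving it, and so does our final recursion. Using inertia to steer play along a best-response path is standard for weakly acyclic games \cite{You}. Arslan and Y\"uksel \cite{AY} carried these ideas over to stochastic games, and the threshold argument behind \eqref{eq:threshold} below is theirs. Later work includes a finite-sample analysis of their algorithm \cite{GMBB} and a variant with gradual updates \cite{MMAY}, both with synchronized revisions.

\subsection{Unsynchronized Revisions}
Marden, Young, Arslan and Shamma \cite{MYAS} suggested that inertia should make synchronization unnecessary in repeated games. The rigorous result is \cite[Theorem~4.1]{YAY}, and the proof given there is the only one we know. It defines the clusters of revision times (``active phases'') recursively, and shows by induction and a pigeonhole argument that they are short and well separated. It constructs the hypothetical Q-factors and controls them by \cite{BS}. It then proves two conditional estimates, for staying at equilibrium and for reaching it, and refers to earlier papers for the final recursion. We keep one device from that proof, which is to draw in advance a random element of every set of policies that a player might have to choose from.

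\section{Unsynchronized Decentralized Q-Learning}\label{sec:algorithm}

Player $i$ has an experimentation probability $\rho^i$, an inertia $\lambda^i$ and a step size $\alpha^i$, all in $(0,1)$, and a tolerance $\delta^i>0$. We write $\balpha=(\alpha^i)_i$. The player also has a deterministic schedule $0=t^i_0<t^i_1<\cdots$, and we call $t^i_1,t^i_2,\dots$ its \emph{revision times}. It maintains a \emph{baseline policy} $\phi^i_t\in\Pi^i$ and Q-factors $\hQ^i_t:\xx\times\Act^i\to\rr$, whose initial values are arbitrary and fixed.

\begin{algo}[\cite{YAY}]\label{algo}
At each stage $t\ge0$, player $i$ does the following.
\begin{enumerate}
\item \emph{Revise} (for $t\ge1$). Let $B=\hBR^i_{\delta^i}(\hQ^i_t)$. With $\tilde\lambda^i_t\sim{\rm Unif}([0,1])$ and $\tilde\pi^i_t(B)\sim{\rm Unif}(B)$, set
\[
\phi^i_t=\begin{cases}
\tilde\pi^i_t(B)&\text{if $t$ is a revision time of $i$, $\phi^i_{t-1}\notin B$, and $\tilde\lambda^i_t\ge\lambda^i$,}\\
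\phi^i_{t-1}&\text{otherwise.}
\end{cases}
\]
\item \emph{Act.} With probability $\rho^i$, draw $a^i_t$ from ${\rm Unif}(\Act^i)$. Otherwise play $a^i_t=\phi^i_t(x_t)$.
\item \emph{Learn.} Leaving all other entries unchanged, set
\[
\hQ^i_{t+1}(x_t,a^i_t)=(1-\alpha^i)\hQ^i_t(x_t,a^i_t)+\alpha^i\Big[c^i(x_t,\ba_t)+\gamma^i\min_a\hQ^i_t(x_{t+1},a)\Big].
\]
\end{enumerate}
\end{algo}

The joint baseline policy at stage $t$ is $\bphi_t=(\phi^i_t)_i$.

\subsection{Assumptions}

The following are the assumptions of \cite[Section~4.1]{YAY}.

\begin{assumption}[Transition kernel]\label{a:reach}
For all $x,x'\in\xx$, some finite sequence of joint actions leads from $x$ to $x'$ with positive probability.
\end{assumption}

Let $\bar\delta$ be the least non-zero value of $|Q^{*i}_{\bpi^{-i}}(x,a)-Q^{*i}_{\bpi^{-i}}(x,a')|$ over all $i$, $\bpi\in\bPi$, $x\in\xx$ and $a,a'\in\Act^i$. (If there is no such value, then $\Eq=\bPi$ and there is nothing to prove.) For $\bpi\in\bPi$, let $\hat\bpi$ be the randomized joint policy that step~2 produces from the baseline $\bpi$.

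\begin{assumption}[Tolerances and experimentation]\label{a:param}
We have $\Delta:=\min_i\min\{\delta^i,\bar\delta-\delta^i\}>0$, and $\rho^1,\dots,\rho^N$ are small enough that
\[
\big\|Q^{*i}_{\hat\bpi^{-i}}-Q^{*i}_{\bpi^{-i}}\big\|<\Delta/4\qquad\text{for all $i$ and all $\bpi\in\bPi$.}
\]
\end{assumption}

The last inequality is what defines the bound $\rho^i<\bar\rho$ imposed in \cite{YAY}.

\begin{assumption}[Schedules]\label{a:phases}
For some $R,T\in\nn$, we have $T\le t^i_{k+1}-t^i_k\le RT$ for all $i$ and $k$.
\end{assumption}

We call $\tilde\lambda^i_t$ and $\tilde\pi^i_t(B)$ \emph{revision variables}, and regard them as drawn for every $i$, every $t$ and every non-empty $B\subseteq\Pi^i$. The \emph{stage variables} at time $t$ are the coins and uniform actions of step~2, together with the noise that produces $x_{t+1}$ from $(x_t,\ba_t)$.

\begin{assumption}[Randomness]\label{a:indep}
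The initial state, the revision variables and the stage variables are mutually independent.
\end{assumption}

\subsection{Theorem Statement}

\begin{theorem}[Yongacoglu, Arslan and Y\"uksel]\label{thm:main}
Let all players use Algorithm~\ref{algo} in a weakly acyclic game, under Assumptions~\ref{a:reach}--\ref{a:indep}. For every $\epsilon>0$ there are $\bar\alpha_\epsilon>0$ and $\bar T_\epsilon:(0,1)^N\times\nn\to\nn$ with the following property. If $\max_i\alpha^i<\bar\alpha_\epsilon$ and $T\ge\bar T_\epsilon(\balpha,R)$, then
\[
\Pr(\bphi_t\in\Eq)\ge1-\epsilon\qquad\text{for all sufficiently large }t.
\]
\end{theorem}

As in \cite{YAY}, the threshold $\bar\alpha_\epsilon$ depends on the fixed data: the game, the initial Q-factors, the parameters $\rho^i,\lambda^i,\delta^i$, and the ratio $R$. It does not otherwise depend on the schedules. Section~\ref{sec:examples} shows that the dependence on $R$ cannot be removed.

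\section{Proof Overview}\label{sec:overview}

Say that a player \emph{errs} at time $t$ if the joint baseline policy has been constant for the last $T$ stages and yet the player's estimated best-response set is wrong. A wrong estimate made soon after a change of policy does not count as an error. Lemma~\ref{lem:learning} shows that an error at any given time is unlikely.

Now take any window of $KT$ stages, where $K$ is a suitable constant. It contains at most $NK$ revisions, so it is unlikely that anyone errs at a revision. Lemma~\ref{lem:window} describes what happens when no one does. An equilibrium that has already lasted for $T$ stages survives the window. From any other situation, a favourable outcome of the revision variables produces such an equilibrium, and the probability of this outcome is bounded below independently of $T$ and $\balpha$. The theorem then follows from a one-line recursion.

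\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Additional Notation and Elementary Facts}

Let $\FF_t$ be generated by $x_0$, the stage variables of times less than $t$, and the revision variables of times at most $t$. Then $x_t$, $\bphi_t$ and $\hQ^i_t$ are $\FF_t$-measurable. Given $\FF_t$, the actions $a^i_t$ are independent and follow $\hat\bphi_t$. For $t\ge T$, the event that player $i$ errs at time $t$ is
\[
\Err^i_t:=\big\{\bphi_{t-T}=\dots=\bphi_{t-1}\big\}\cap\big\{\hBR^i_{\delta^i}(\hQ^i_t)\ne\BR^i(\bphi^{-i}_{t-1})\big\}.
\]

\emph{Boundedness.} Let $M:=\max_i\max\{\|\hQ^i_0\|,\|c^i\|/(1-\gamma^i)\}$. Since $\|c^i\|+\gamma^iM\le M$, induction on step~3 gives $\|\hQ^i_t\|\le M$ for all $t$.

\smallskip
\emph{Accuracy.} For $\bpi\in\bPi$ and $Q:\xx\times\Act^i\to\rr$,
\begin{equation}\label{eq:threshold}
\big\|Q-Q^{*i}_{\hat\bpi^{-i}}\big\|\le\Delta/4\quad\Longrightarrow\quad\hBR^i_{\delta^i}(Q)=\BR^i(\bpi^{-i}).
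\end{equation}
Indeed, $\|Q-Q^{*i}_{\bpi^{-i}}\|<\Delta/2$ by Assumption~\ref{a:param}. So each gap $Q(x,a)-\min_{a'}Q(x,a')$ differs by less than $\Delta$ from the corresponding gap of $Q^{*i}_{\bpi^{-i}}$, which is either $0$ or at least $\bar\delta$. The gap of $Q$ is less than $\delta^i$ in the first case and greater than $\delta^i$ in the second.

\smallskip
\emph{Covering.} Call a time interval \emph{covering} if $(x_r,\ba_r)$ takes every value in $\xx\times\bA$ as $r$ runs through it. There are $H\in\nn$ and $q>0$, depending only on the game and the $\rho^i$, such that
\begin{equation}\label{eq:cover}
\Pr\big([t,t+H)\text{ is covering}\,\big|\,\FF_t\big)\ge q\qquad\text{for all }t\ge0.
\end{equation}
To see this, use Assumption~\ref{a:reach} to choose, from each starting state, a feasible state-action path that visits all of $\xx\times\bA$, and extend these paths to a common length $H$. Whatever the baseline policies are, each step of such a path is followed with conditional probability at least $q_0:=P_{\min}\prod_i(\rho^i/|\Act^i|)$, where $P_{\min}$ is the least positive transition probability. Take $q=q_0^H$.

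\subsection{A Supporting Result on Q-Learning Iterates}

\begin{lemma}\label{lem:learning}
There is a constant $C>0$, independent of $\balpha$ and of the schedules, such that if $T\ge H\lceil(\alpha^i)^{-4/3}\rceil$, then $\Pr(\Err^i_t)\le C(\alpha^i)^{1/3}$ for all $t\ge T$.
\end{lemma}

\begin{proof}
We drop the index $i$ from $\alpha$, $\gamma$, $c$ and $\hQ$, and write $z_r=(x_r,a^i_r)$ and $Q_{\bpi}=Q^{*i}_{\hat\bpi^{-i}}$. Put
\[
m=\lceil\alpha^{-4/3}\rceil,\qquad s=t-mH\ge t-T,\qquad \beta=1-\alpha(1-\gamma).
\]
Define the noise relative to the \emph{current} baseline policy, and its partial sums, by
\[
w_r=c(x_r,\ba_r)+\gamma\min_aQ_{\bphi_r}(x_{r+1},a)-Q_{\bphi_r}(z_r),\qquad
S_r(z)=\alpha\sum_{u=s}^{r-1}w_u\mathbf 1\{z_u=z\}.
\]
Let $\sigma=\max_{s\le r\le t}\|S_r\|$. Cut $[s,t)$ into $m$ blocks of length $H$, and let $J$ be the number of covering blocks.

\smallskip
\emph{Step 1: a pathwise bound.} We claim that on every sample path with $\bphi_s=\dots=\bphi_{t-1}=:\bpi$,
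\begin{equation}\label{eq:pathwise}
\|\hQ_t-Q_{\bpi}\|\le Z:=\frac{3\sigma}{1-\gamma}+2M\beta^J.
\end{equation}
Let $D_r=\hQ_r-Q_{\bpi}-S_r$. At a stage $r\in[s,t)$ only the entry $z_r$ of $D_r$ changes, and the learning rule gives
\[
D_{r+1}(z_r)=(1-\alpha)D_r(z_r)-\alpha S_r(z_r)+\alpha\gamma\Big[\min_a\hQ_r(x_{r+1},a)-\min_aQ_{\bpi}(x_{r+1},a)\Big].
\]
The bracket has absolute value at most $\|D_r\|+\sigma$, so $|D_{r+1}(z_r)|\le\beta\|D_r\|+2\alpha\sigma$. The number $b=2\sigma/(1-\gamma)$ satisfies $\beta b+2\alpha\sigma=b$. Hence, for any $y\ge0$,
\[
\|D_r\|\le b+y\quad\Longrightarrow\quad|D_{r+1}(z_r)|\le b+\beta y.
\]
Thus a bound $\|D_r\|\le b+y$ persists once it holds, and every entry updated afterwards is at most $b+\beta y$ in absolute value from then on. Each covering block therefore replaces $y$ by $\beta y$. As $\|D_s\|\le2M$, we get $\|D_t\|\le b+2M\beta^J$. Adding $\|S_t\|\le\sigma$ proves \eqref{eq:pathwise}.

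\smallskip
\emph{Step 2: the mean of $Z$.} Here nothing is assumed about the baseline policies. We have $|w_r|\le2M$, and $\E[w_r\,|\,\FF_r,a^i_r]=0$ by \eqref{eq:bellman}. So $(S_r(z))_{r\ge s}$ is a martingale for each $z$. Doob's $L^2$ inequality and the orthogonality of martingale increments give
\[
\E\sigma^2\le4\sum_z\E\big[S_t(z)^2\big]=4\alpha^2\sum_{r=s}^{t-1}\E w_r^2\le16M^2H\alpha^2m\le32M^2H\alpha^{2/3}.
\]
Applying \eqref{eq:cover} to the blocks one at a time gives
\[
\E\beta^J\le\big(1-q(1-\beta)\big)^m\le\frac1{q(1-\beta)m}\le\frac{\alpha^{1/3}}{q(1-\gamma)}.
\]
On $\Err^i_t$, \eqref{eq:threshold} and \eqref{eq:pathwise} force $Z>\Delta/4$. By Markov's inequality, $\Pr(\Err^i_t)\le4\,\E Z/\Delta\le C\alpha^{1/3}$, where
\[
C:=\frac{4M\big(12\sqrt{2H}+2/q\big)}{\Delta\,(1-\max_j\gamma^j)}.\qedhere
\]
\end{proof}

\subsection{A Supporting Result on Policy Revisions}

For each $\bpi\in\bPi$, fix one strict best-response path from $\bpi$ to $\Eq$, and let $L$ be the greatest of their lengths. Put
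\[
K:=L(R+1)+1,\qquad p:=\Big(\min_i\min\Big\{\lambda^i,\frac{1-\lambda^i}{|\Pi^i|}\Big\}\Big)^{NK}.
\]
Let $I_t$ be the set of pairs $(i,r)$ such that $r\in(t,t+KT]$ is a revision time of player $i$. Assumption~\ref{a:phases} gives $|I_t|\le NK$, and $r\ge T$ for all these pairs. Finally, define
\[
G_t:=\{\bphi_{t-T}=\dots=\bphi_t\in\Eq\}\quad\text{for }t\ge T,\qquad G_t:=\varnothing\quad\text{for }t<T.
\]

\begin{lemma}\label{lem:window}
For every $t\ge0$ there is an event $A_t$ with $\Pr(A_t\,|\,\FF_t)\ge p$ such that
\[
G_t\cup A_t\ \subseteq\ G_{t+KT}\cup\bigcup_{(i,r)\in I_t}\Err^i_r .
\]
\end{lemma}

\begin{proof}
Let $\bpi_0,\dots,\bpi_\ell$ be the chosen path from $\bpi_0=\bphi_t$, with moving players $i_1,\dots,i_\ell$. Set $s_0=t$, and let $s_k$ be the first revision time of $i_k$ that is at least $s_{k-1}+T$. By Assumption~\ref{a:phases}, $s_k\le s_{k-1}+(R+1)T$, so $s_\ell+T\le t+KT$. Let $A_t$ be the event that, for each $(i,r)\in I_t$,
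\[
\begin{cases}
\tilde\lambda^i_r\ge\lambda^i\ \text{ and }\ \tilde\pi^i_r\big(\BR^i(\bpi^{-i}_{k-1})\big)=\pi^i_k&\text{if $(i,r)=(i_k,s_k)$ for some $k\in\{1,\dots,\ell\}$,}\\[2pt]
\tilde\lambda^i_r<\lambda^i&\text{otherwise.}
\end{cases}
\]
The path and the times $s_k$ are $\FF_t$-measurable. Given $\FF_t$, these are at most $NK$ independent requirements, each of probability $\lambda^i$ or at least $(1-\lambda^i)/|\Pi^i|$. Hence $\Pr(A_t\,|\,\FF_t)\ge p$.

Now consider a sample path on which no $\Err^i_r$ with $(i,r)\in I_t$ occurs. We show that each of $G_t$ and $A_t$ implies $G_{t+KT}$.

Suppose $G_{r-1}$ holds, where $r\in(t,t+KT]$. The baseline is constant on $[r-T,r)$, so every player revising at time $r$ finds its true best-response set. This set contains its current policy, so nobody moves and $G_r$ holds. By induction, $G_t$ implies $G_{t+KT}$.

Suppose $A_t$ holds. In the window, a policy can then change only at the pairs $(i_k,s_k)$. If $\bphi_{s_{k-1}}=\bpi_{k-1}$, the baseline equals $\bpi_{k-1}$ on $[s_{k-1},s_k)\supseteq[s_k-T,s_k)$. So player $i_k$ finds its true best-response set at time $s_k$. By strictness, this set does not contain its current policy, and the prescribed revision variables give $\bphi_{s_k}=\bpi_k$. By induction, the baseline equals $\bpi_\ell\in\Eq$ on $[s_\ell,t+KT]$, and $G_{t+KT}$ holds.
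\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $T\ge\bar T_\epsilon(\balpha,R):=H\lceil(\min_i\alpha^i)^{-4/3}\rceil$, and put $\eta:=NKC\max_i(\alpha^i)^{1/3}$. Since $G_t\in\FF_t$, Lemmas~\ref{lem:learning} and~\ref{lem:window} and a union bound give, for all $t\ge0$,
\[
\Pr(G_{t+KT}^c)\le\Pr(G_t^c\cap A_t^c)+\eta\le(1-p)\Pr(G_t^c)+\eta .
\]
Iterating this inequality, we obtain for all $t\ge0$
\begin{equation}\label{eq:main}
\Pr(\bphi_t\notin\Eq)\le\Pr(G_t^c)\le(1-p)^{\lfloor t/(KT)\rfloor}+\frac{NKC}{p}\,\max_i(\alpha^i)^{1/3}.
\end{equation}
If $\max_i\alpha^i<\bar\alpha_\epsilon:=\big(\epsilon p/(2NKC)\big)^3$, the last term is less than $\epsilon/2$. The term before it is less than $\epsilon/2$ for all sufficiently large $t$. \qed

\medskip
\noindent\textbf{Remark:} Our choice of $\bar T_\epsilon$ involves neither $\epsilon$ nor $R$. Also, \eqref{eq:main} is uniform over all schedules that satisfy Assumption~\ref{a:phases} with the given $R$ and $T$. By conditioning, it extends to random schedules that satisfy this assumption almost surely and are independent of the variables in Assumption~\ref{a:indep}.

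\section{Examples}\label{sec:examples}

Two features of our formulation are used in the proof in \cite{YAY} but are not spelled out in the statements there. The following examples show that the theorem fails without them. Both have a single state, actions $\{0,1\}$, zero discount factors and zero initial Q-factors.

\subsection*{Best-Response Paths Must Be Strict}
Definition~\ref{def:wa} requires that the moving player is not already best-responding. Let player~3 have cost zero. Let players~1 and~2 play matching pennies if player~3 chooses $0$, and have cost zero if player~3 chooses $1$. If moves between tied best responses were allowed, this game would be weakly acyclic. But player~3 never changes its baseline policy, so if that policy is $0$, equilibrium is never reached.

\subsection*{The Step-Size Threshold Must Depend on $R$}
Take two players. Player~1's cost equals player~2's action, and player~2 pays $1$ if the actions differ and $0$ otherwise. The game is weakly acyclic, $\bar\delta=1$, and the equilibria are the matching pairs. Let $\delta^i=\lambda^i=1/2$, let $\rho^i=\rho$ be small, and let players~1 and~2 revise every $T$ and $RT$ stages respectively. Fix any step sizes, and let $\alpha$ be that of player~1.

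Condition on the past at a revision time of player~1. Over the next $T$ stages, its costs are i.i.d.\ Bernoulli with mean $\rho/2$ or $1-\rho/2$, independent of its own actions. Its two Q-factors start in $[0,1]$ and are exponential moving averages of disjoint subsequences of these costs. As $T\to\infty$, their final difference therefore converges in law, uniformly in the past, to
\[
Y=\alpha\sum_{k\ge0}(1-\alpha)^k(\zeta_k-\zeta_k'),\qquad \zeta_k,\zeta'_k\ \text{i.i.d.\ Bernoulli}(\rho/2).
\]
The law of $Y$ is symmetric and has $1$ in its support. It has no atoms, by L\'evy's theorem \cite{Levy} that a convergent series of independent discrete variables is atomless when the product of their largest point masses is zero. So the conditional probability that player~1 switches at its next revision tends to $\kappa:=\frac12\Pr(Y>\frac12)\in(0,\frac14]$, and lies in $[\kappa/2,2\kappa]$ for all large $T$.

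Choose $R$ with $(1-5\kappa/2)^{R-1}\le1/2$. Fix $n\geq 0$ and let $v_k=\Pr(\bphi_{nRT+kT}\notin\Eq)$. Player~2 does not revise in $(nRT,(n+1)RT)$, so for large $T$,
\[
v_{k+1}\ge(1-2\kappa)v_k+\tfrac\kappa2(1-v_k),\qquad 0\le k\le R-2.
\]
Hence $v_{R-1}\ge\frac15\big(1-(1-5\kappa/2)^{R-1}\big)\ge\frac1{10}$ for every $n$. For $\epsilon<1/10$, no threshold $\bar\alpha_\epsilon$ can therefore serve all $R$.

\section{Conclusions}\label{sec:conclusions}

The convergence of unsynchronized decentralized Q-learning follows from a pathwise bound on the learning error and a union bound over a fixed window. The schedules enter only through two facts: each player revises at most once in any $T$ stages, and at least once in any $RT$ stages after time $0$. How the revision times of different players are interleaved plays no role in the argument.

\end{document}
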